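# Nonconvex Multiple Integrals of Product Type with Rough Coefficients

Claude

*Autonomous unpublished manuscript*

We study attainment for the scalar problem

$$\min\left\{\int_\Omega g(u)f(\nabla u)\,dx:\ u\in u_0+W^{1,p}_0(\Omega)\right\},\tag{$\mathcal P$}$$

where $\Omega\subset\mathbb R^N$ is bounded and open, $N\ge2$, $f\ge0$ is lower semicontinuous with growth of order $p>1$, and $g$ is continuous and lies between two positive constants. First let $f=\varphi(\|\cdot\|)$, where $\varphi$ is possibly nonconvex, vanishes only at zero and is $o(t)$ there. We prove that $(\mathcal P)$ has a solution for all such $\varphi$, all norms and all data if and only if $g$ is approximately differentiable almost nowhere. Next, for an explicit, residual class of coefficients $g$, we find all integrands $f$ that give attainment for all data. At each point where $f^{**}<f$, the convex envelope $f^{**}$ must be either locally linear or, the point being nonzero, locally affine and not linear along the ray through it. We also obtain a DuBois-Reymond theorem for multiple integrals when $f^{**}$ has suitably bounded second derivatives.

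*Key Words:* nonconvex minimum problems; multiple integrals; approximate differentiability; existence of solutions.

Two questions arise when the integral in $(\mathcal P)$ is not weakly lower semicontinuous. Which coefficients $g$ give a minimizer whether or not $f$ is convex? Which integrands $f$ give a minimizer for all but exceptional $g$? This paper addresses both in dimension $N\ge2$.

For simple integrals, the first question is the subject of a paper by Celada and Perrotta [4]. They show that attainment passes from the relaxed problem to the original one if $g$ is piecewise monotone and has no strict local minima, and they regard the exclusion of wild oscillations as a technical matter. The one-dimensional answer to the second question is convexity at zero, $f^{**}(0)=f(0)$. See [12, 16] for integrals of sum type and the account in [4] for products.

Multiple integrals present a further obstruction. By the results of Cellina [6] and Friesecke [11], when $g$ is constant, attainment for all affine data forces $f^{**}$ to be affine on each component of the detachment set $\{f^{**}<f\}$. This is a severe restriction. It fails for the integrand

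$$f(\xi)=\min\{a|\xi|^2,\ b|\xi|^2+c\},\qquad a>b>0,\quad c>0,\tag{0.1}$$

of optimal design [14], whose envelope is conical on an annulus. The attainment theorems closest to ours, due to Celada and Perrotta [5] and to Celada, Cupini and Guidorzi [3], assume this affinity together with piecewise monotonicity in $u$.

We show that oscillations of the coefficient can remove the obstruction. Under the growth and continuity assumptions above, the coefficients that work for all the integrands $\varphi(\|\cdot\|)$ described in the abstract are exactly those that are approximately differentiable almost nowhere (Theorem 1.2). None of them is monotone on any interval. For coefficients that are, in a precise sense, rougher than Hölder continuous of order $1/2$, we characterize the integrands that give attainment (Theorem 1.3). Apart from the degenerate case of linearity along a ray, affinity in all directions is replaced by affinity in the radial direction alone. This condition is akin to the almost convexity of Cellina and Ornelas [7].

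The mechanism is as follows. For a minimizer of a simple integral, the quantity $g(u)[f^{**}(u')-u'(f^{**})'(u')]$ is constant (see [2]). In several variables the analogous quantity need not be constant, but it has some regularity that does not depend on the smoothness of $g$. Where $\nabla u$ lies inside a segment of a ray on which $f^{**}$ is affine and not linear, this quantity is a fixed nonzero multiple of $g(u)$. If $g$ is rough enough, this can happen only on a null set.

Section 1 contains the statements and their consequences. Sections 2 and 3 contain the proofs and are independent of each other.

## 1. NOTATIONS AND STATEMENT OF THE MAIN RESULTS

Throughout, $N\ge2$ and $1<p<\infty$. An *integrand* is a lower semicontinuous function $f:\mathbb R^N\to[0,\infty)$ such that

$$c_0|\xi|^p-c_1\le f(\xi)\le c_1(1+|\xi|^p)\tag{1.1}$$

for some $c_0,c_1>0$. Its convex envelope $f^{**}$ satisfies the same bounds, and $D=\{f^{**}<f\}$ is open. A *coefficient* is a continuous function $g:\mathbb R\to\mathbb R$ such that

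$$0<g_0\le g\le g_1<\infty.\tag{1.2}$$

We write $I$ for the integral in $(\mathcal P)$. Replacing $f$ with $f^{**}$ gives the functional $I^{**}$ and the problem $(\mathcal P^{**})$. The pair $(g,f)$ is *solvable* if $(\mathcal P)$ has a solution for every bounded open set $\Omega$ and every $u_0\in W^{1,p}(\Omega)$. A *linear* function is an affine function that vanishes at the origin.

By the chain rule, if $b$ is a bounded Borel function and $v-u\in W^{1,p}_0(\Omega)$, then

$$\int_\Omega b(v)\nabla v\,dx=\int_\Omega b(u)\nabla u\,dx.\tag{1.3}$$

The next proposition collects the standard facts we need.

**Proposition 1.1.** *Let $f$ be an integrand and $g$ a coefficient.*

(a) *The solutions to $(\mathcal P^{**})$ form a nonempty, weakly compact set. Those with $\nabla u\notin D$ a.e. solve $(\mathcal P)$. If $\Omega$ is a ball, $(\mathcal P)$ has no other solutions.*

(b) *Every solution $u$ to $(\mathcal P^{**})$ is locally Hölder continuous and classically differentiable a.e. Its Hölder norm on a given compact set is bounded in terms of $N$, $p$, $\Omega$, $\|u\|_p$ and the constants in (1.1) and (1.2).*

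(c) *Let $u_0$ be Lipschitz continuous near $0$ and let $S$ be a neighbourhood of $u_0(0)$. If $\Omega=B_\rho(0)$ and $\rho$ is small, every solution to $(\mathcal P^{**})$ takes its values in $S$.*

*Proof.* (a) Only the last assertion does not follow from the direct method and $I^{**}\le I$. Given a feasible $u$, by [9, Theorem 9.1] there are feasible $u_n\rightharpoonup u$ with $\int f(\nabla u_n)\to\int f^{**}(\nabla u)$. The lower semicontinuity of $\int(g_1-g(u))f^{**}(\nabla u)$ gives $\limsup I(u_n)\le I^{**}(u)$. Hence the two problems have the same infimum.

(b) De Giorgi's estimates [13, Chapter 7] give the Hölder bound and

$$\sup_{B_{\rho/2}(y)}|u-k|\le C\Big(\rho^{-N}\int_{B_\rho(y)}|u-k|^p\Big)^{1/p}+C\rho,\qquad k\in\mathbb R.$$

For a.e. $x_0$, the first order Taylor polynomial $\ell$ of $u$ at $x_0$ satisfies $\int_{B_{2r}(x_0)}|u-\ell|^p=o(r^{N+p})$. Taking $y\in B_r(x_0)$, $k=\ell(y)$ and $\rho=\varepsilon r$, we get $\sup_{B_r(x_0)}|u-\ell|\le o(r)+C\varepsilon r$ for each $\varepsilon\in(0,1)$.

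(c) For $k\ge k_0=\sup_\Omega u_0$, comparison with $\min\{u,k\}$ gives $\int_{\{u>k\}}|\nabla u|^p\le C|\{u>k\}|$. By the inequalities of Sobolev and Hölder, $y(k)=\int(u-k)_+$ satisfies $y\le C(-y')^{1+1/N}$ and $y(k_0)\le C\rho^{N+1}$. Thus $u\le k_0+C\rho$. The lower bound is analogous. ∎

We call a coefficient *irregular* if it is approximately differentiable almost nowhere. Equivalently, it agrees with no Lipschitz function on a set of positive measure [10, 3.1.8]. Our first result concerns integrands $f=\varphi\circ\gamma$, where $\gamma$ is a norm on $\mathbb R^N$ and

$$\varphi(0)=0,\qquad\varphi(t)>0\ \text{ for }t>0,\qquad\varphi(t)/t\to0\ \text{ as }t\to0_+.\tag{1.4}$$

These are the usual requirements on a Young function, with convexity omitted.

**Theorem 1.2.** *For a coefficient $g$, the following are equivalent:*

(a) *$g$ is irregular;*

(b) *$(g,f)$ is solvable for every integrand $f=\varphi\circ\gamma$ with $\gamma$ a norm and $\varphi$ as in (1.4);*

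(c) *$(g,f)$ is solvable for at least one nonconvex integrand $f(\xi)=\varphi(|\xi_1|+\dots+|\xi_N|)$ with $\varphi$ as in (1.4).*

We call a coefficient *rough* if, for some sequence $r_n\to0_+$,

$$r_n^{-1/2}\,|g(s+r_n\sigma)-g(s)|\to\infty\tag{1.5}$$

in measure on bounded sets of pairs $(s,\sigma)\in\mathbb R\times(0,1)$. If $A$ is bounded and measurable, then $1_A(s+r_n\sigma)\to1$ in measure on $A\times(0,1)$. Hence rough coefficients are irregular. An example is

$$g(s)=2+\sum_{n\ge1}b_n^{-1/3}\sin(b_ns),\qquad b_n=2^{4^n},$$

with $r_n=1/b_n$: the terms other than the $n$th contribute $O(r_n^{5/6})$ to the increment.

The condition that replaces affinity on $D$ is the following.

**(1.6)** *For every $\xi\in D$, either $f^{**}$ is linear near $\xi$, or $\xi\ne0$ and $t\mapsto f^{**}(t\xi)$ is affine but not linear near $t=1$.*

At times we also assume:

**(1.7)** *$f^{**}\in C^{1,1}_{\rm loc}(\mathbb R^N\setminus\{0\})$ and $|\xi|^2|\nabla^2f^{**}(\xi)|\le C(1+|\xi|^p)$ a.e.*

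**Theorem 1.3.** *Let $f$ be an integrand and $g$ a coefficient. Assume that $g$ is rough, or that $g$ is irregular and (1.7) holds. Then $(g,f)$ is solvable if and only if (1.6) holds.*

*Moreover, if an integrand $f$ violates (1.6) at some $\xi\neq0$, then $(g,f)$ is solvable for no coefficient $g$.*

Thus, when $f^{**}(0)=f(0)$, rough coefficients are the best possible: if any coefficient gives attainment for all data, then every rough one does.

Under (1.7) we set, as in [4], $Ef^{**}(\xi)=f^{**}(\xi)-\xi\cdot\nabla f^{**}(\xi)$, with $Ef^{**}(0)=f^{**}(0)$.

**Theorem 1.4.** *Let $f$ be an integrand satisfying (1.7) and let $g$ be a coefficient.*

(a) *If $u$ solves $(\mathcal P^{**})$, then $g(u)Ef^{**}(\nabla u)\in W^{1,1}_{\rm loc}(\Omega)$. Its gradient vanishes at a.e. $x$ such that $f^{**}$ is affine near $\nabla u(x)$.*

(b) *Suppose that $f^{**}(0)=f(0)$ and that $f^{**}$ is affine on each component of $D$. Suppose also that $g$ is monotone near almost every point where its approximate derivative exists and vanishes. Then $(g,f)$ is solvable.*

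Part (b) covers piecewise monotone coefficients, irregular ones, and those with $g'\ne0$ a.e. For smooth data, an estimate like (a) can be derived from the stability inequality of [19]. Here $g$ is only continuous.

We leave two points open. We do not characterize the coefficients that work for the Euclidean norm alone. Nor do we know whether Theorem 1.3 holds for irregular $g$ without (1.7).

**Corollary 1.5.** *There is a residual set of coefficients, in the uniform topology and independent of $N$ and $p$, such that for each $g$ in it and each integrand $f$, the pair $(g,f)$ is solvable if and only if (1.6) holds.*

*Proof.* Let $\mathcal G_n$ be the set of coefficients such that, for some $0<r<1/n$,

$$|\{(s,\sigma)\in(-n,n)\times(0,1):|g(s+r\sigma)-g(s)|\le n\sqrt r\}|<1/n.$$

This set is open. It is dense because, for a smooth coefficient $g$ and small $\varepsilon>0$, it contains $g(s)+\varepsilon\sin(s/r)$ for all small $r$. Every element of $\bigcap_n\mathcal G_n$ is rough. ∎

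**Corollary 1.6.** *If $f$ is given by (0.1), then $(g,f)$ is solvable for every irregular coefficient and for no constant one.*

*Proof.* Apply Theorem 1.2 with $p=2$, and [6, 11]. ∎

## 2. PROOF OF THEOREM 1.2

We approximate $(\mathcal P^{**})$ by regular problems and bound the anisotropic mean curvature of the level sets of their solutions. The bound does not involve derivatives of the coefficient. Its proof is a $P$-function computation in the tradition of [15, 8].

We call $(g,\psi,\gamma)$ a *regular triple* if:

- $g$ is a smooth coefficient;
- $\gamma$ is a norm, smooth away from $0$, with $\nabla^2(\gamma^2)$ positive definite there;
- $\psi\in C^1[0,\infty)\cap C^\infty(0,\infty)$, $\psi(0)=\psi'(0)=0$, and $t^{2-p}\psi''(t)$ lies between two positive constants.

A minimizer $u$ of $\int g(u)\psi(\gamma(\nabla u))$ is then a locally bounded solution of an equation of $p$-Laplace type with natural growth. By [20, Theorem 1] it is $C^1$, and it is smooth on $O=\{\nabla u\ne0\}$ by elliptic regularity. We set

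$$t=\gamma(\nabla u),\qquad L=g(u)\psi(t),\qquad a=g(u)\psi'(t),\qquad H=at-L,$$

and, on $O$, $Z=\nabla\gamma(\nabla u)$ and $\kappa=\operatorname{div}Z$. The function $H$ is continuous and nonnegative, and vanishes outside $O$. Moreover $Z\cdot\nabla u=t$.

**Lemma 2.1.** *Let $u$ be as above, let $K\subset\Omega$ be compact and let $k>0$. Then*

$$\int_{K\cap\{H>k\}}(1+at)|\kappa|\,dx\le C\int_\Omega(1+|\nabla u|^p)\,dx,\tag{2.1}$$

*where $C$ depends only on $K,\Omega,k,N,p$, the constants in (1.1) for $\psi\circ\gamma$, those in (1.2), and the bounds on $\gamma(\xi)/|\xi|$. If $T(s,h)$ is smooth and vanishes for $h\le k$, then*

$$\operatorname{div}\big(T(u,H)Z\big)=t\,T_s(u,H)+\big[T(u,H)-at\,T_h(u,H)\big]\kappa\quad\text{in }\Omega.\tag{2.2}$$

*Proof.* On $O$, the Euler equation reads $Z\cdot\nabla a+a\kappa=g'(u)\psi(t)$, and $\nabla H=t\nabla a-g'(u)\psi(t)\nabla u$. Therefore

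$$Z\cdot\nabla H=-at\kappa,\tag{2.3}$$

which gives (2.2).

The matrix $M=\nabla^2\gamma(\nabla u)$ is positive semidefinite and $M\nabla u=0$. We have $\nabla Z=M\nabla^2u$ and $(\nabla Z)Z=M\nabla t$. Also, $\nabla H-g(u)t\psi''(t)\nabla t$ is parallel to $\nabla u$. Hence

$$\operatorname{tr}\big((\nabla Z)^2\big)=|M^{1/2}\nabla^2u\,M^{1/2}|^2\ge0,\qquad\nabla H\cdot(\nabla Z)Z=g(u)t\psi''(t)\,M\nabla t\cdot\nabla t\ge0.$$

Set $Y=(\nabla Z)Z-\kappa Z$, so that $\operatorname{div}Y=\operatorname{tr}((\nabla Z)^2)-\kappa^2$. Set $\Theta=(H-k)_+$, whose support in $\Omega$ lies in $O$. By (2.3),

$$\operatorname{div}(\Theta Y)\ge1_{\{H>k\}}(at-\Theta)\kappa^2=1_{\{H>k\}}(L+k)\kappa^2,$$

$$\Theta Y=\operatorname{div}(\Theta Z\otimes Z)+1_{\{H>k\}}(at-2\Theta)\kappa Z.$$

Take $\eta\in C_c^\infty(\Omega)$ with $\eta\ge0$ and $\eta=1$ on $K$. Test the first relation with $\eta^2$, insert the second, and integrate by parts once more. Since $Z$ is bounded and $0\le\Theta\le at$, we obtain

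$$\int_{\{H>k\}}\eta^2(L+k)\kappa^2\le C\int_\Omega at+C\int_{\{H>k\}}\eta\,at\,|\kappa|.$$

Now $t\psi'(t)\le\psi(2t)$, so $1+at\le C(1+|\nabla u|^p)\le C'(L+k)$. Young's inequality thus bounds the left-hand side by $C\int_\Omega(L+k)$. Then (2.1) follows by the Cauchy–Schwarz inequality. ∎

The test function for (2.2) is a width function of the kind introduced by Alberti, Csörnyei and Preiss [1].

**Lemma 2.2.** *Let $g$ be irregular, let $e>0$, and let $\Gamma$ be the graph of $eg$ over a compact interval $S$. For every $\delta>0$ there is $T\in C^\infty(\mathbb R^2)$ such that $0\le T\le\delta$, $|T_h|\le\delta$ and $T_s\ge0$ everywhere, and $T_s\ge1$ on a neighbourhood of $\Gamma$.*

*Proof.* Let $\mathcal L$ be the set of $1/\delta$-Lipschitz functions on $\mathbb R$, and let $U_n$ be the open $1/n$-neighbourhood of $\Gamma$. We claim that some $U=U_n$ satisfies

$$|\{\sigma:(\sigma,y(\sigma))\in U\}|\le\delta\qquad\text{for all }y\in\mathcal L.$$

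Otherwise there are $y_n\in\mathcal L$ whose sets $A_n=\{\sigma:(\sigma,y_n(\sigma))\in U_n\}$ have measure greater than $\delta$. These sets are uniformly bounded. Along a subsequence, $y_n\to y\in\mathcal L$ locally uniformly. Then $y=eg$ on $\limsup A_n$, which has measure at least $\delta$. This contradicts irregularity.

Define

$$T^0(s,h)=\sup_{y\in\mathcal L}\Big(|\{\sigma<s:(\sigma,y(\sigma))\in U\}|-\delta|y(s)-h|\Big).$$

Then $0\le T^0\le\delta$, and $T^0$ is $\delta$-Lipschitz in $h$. Given $y$, redefine it after $s$ so that it moves towards $h$ with speed $1/\delta$ and then stays at $h$. While it moves, the penalty $\delta|y-h|$ decreases at unit rate. Consequently,

$$T^0(s',h)-T^0(s,h)\ge\int_s^{s'}1_U(\sigma,h)\,d\sigma,\qquad s<s'.$$

A sufficiently fine mollification of $T^0$ has the required properties. ∎

*Proof of Theorem 1.2.* Let $f=\varphi\circ\gamma$ be as in (b), and let $\psi$ be the convex envelope of $\varphi$ on $[0,\infty)$. By (1.1), (1.4) and lower semicontinuity, $\varphi(t)/t$ has a positive infimum on each $[t_0,\infty)$ with $t_0>0$. Thus $\psi$ satisfies (1.4) and is strictly increasing, and $f^{**}=\psi\circ\gamma$. The set $\{\psi<\varphi\}$ is a countable union of bounded intervals $(\alpha,\beta)$, on each of which

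$$\psi(t)=bt-e,\qquad b>0,\quad e>0.\tag{2.4}$$

Here $e>0$ because $\psi(t)\ge bt-e$ for all $t\geq 0$ and $\psi(t)=o(t)$ at zero.

Clearly (b) implies (c). We prove that **(a) implies (b)** in three steps.

**Step 1.** We obtain a solution $u$ to $(\mathcal P^{**})$ as a limit of minimizers $u_j$ for regular triples.

**Step 2.** For each interval in (2.4), we show that the set where $H_j$ is close to $eg(u_j)$ is small, uniformly in $j$.

**Step 3.** We deduce that $\gamma(\nabla u)\notin(\alpha,\beta)$ a.e., so that $u$ solves $(\mathcal P)$.

*Proof of Step 1.* Fix a smooth, nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. Let $g_j$ be mollifications converging to $g$ locally uniformly. Let $\gamma_j$ be norms as in the definition of a regular triple, with $\gamma_j/\gamma\to1$ uniformly. Restrict the measure $\psi''$ to $[1/j,j]$, and let $\mu_j$ be its convolution with an even mollifier of radius $1/(2j)$. Define

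$$\psi_j''(t)=\mu_j(t)+\big(1/j+\chi(t/j)\big)t^{p-2},\qquad\psi_j(0)=\psi_j'(0)=0.$$

The triples $(g_j,\psi_j,\gamma_j)$ are regular and $\psi_j\to\psi$ locally uniformly. Moreover,

- $\psi_j(t)\le\psi(t+1)+Ct^p$ for all $t$;
- $\psi_j(t)\ge\psi(t)-Ct$ for $t\le j$;
- $\psi_j(t)\ge ct^p$ for $t\ge2j$.

As $\psi_j$ is increasing, the functions $f_j=\psi_j\circ\gamma_j$ satisfy (1.1) with constants independent of $j$.

Let $u_j$ minimize $I_j(v)=\int g_j(v)f_j(\nabla v)$ on $u_0+W_0^{1,p}(\Omega)$. By Proposition 1.1(b), a subsequence converges to some $u$, weakly in $W^{1,p}$ and locally uniformly. The polars $f_j^*$ converge to $f^*$ locally uniformly. Hence, for a measurable selection $d(x)\in\partial f^{**}(\nabla u(x))$ and any $R>0$,

$$I_j(u_j)\ge\int_{\{|\nabla u|\le R\}}g_j(u_j)\big[d\cdot\nabla u_j-f_j^*(d)\big]\longrightarrow\int_{\{|\nabla u|\le R\}}g(u)f^{**}(\nabla u).$$

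Also $I_j(u_j)\le I_j(v)\to I^{**}(v)$ for every feasible $v$. So $u$ solves $(\mathcal P^{**})$.

*Proof of Step 2.* We attach the index $j$ to the quantities of Lemma 2.1 for $u_j$. The bound (2.1) is uniform in $j$. Fix an interval as in (2.4), a ball $B\Subset\Omega$, and a nonnegative $\eta\in C_c^\infty(\Omega)$ equal to $1$ on $B$. Let $S$ be a compact interval containing all the sets $u_j(\operatorname{supp}\eta)$, and set $k=eg_0/4$.

Given $\delta>0$, take $T$ from Lemma 2.2. Apply (2.2) to $\chi(h/(2k))T(s,h)$ and test with $\eta$. By (2.1),

$$\int_B t_j\,\chi\big(H_j/(2k)\big)\,T_s(u_j,H_j)\,dx\le C\delta,$$

with $C$ independent of $j$ and $\delta$. Since $H_j\le Ct_j$ where $t_j\le1$, the functions $t_j$ have a uniform positive lower bound on $\{H_j\ge2k\}$. Therefore there is $\varepsilon=\varepsilon(\delta)\in(0,k)$ such that

$$|\{x\in B:|H_j-eg(u_j)|<2\varepsilon\}|\le C\delta\qquad\text{for all }j.\tag{2.5}$$

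*Proof of Step 3.* Let $E=\{x\in B:\alpha<\gamma(\nabla u)<\beta\}$, and let $\delta,\varepsilon$ be as in (2.5). The function $t\psi_j'(t)-\psi_j(t)$ is increasing and tends to $e$ at each $t_*\in(\alpha,\beta)$. So, for each such $t_*$ and all large $j$, we have in $B$

$$H_j\ge eg(u_j)+\varepsilon/4\ \Rightarrow\ t_j>t_*,\qquad H_j\le eg(u_j)-\varepsilon/4\ \Rightarrow\ t_j<t_*.\tag{2.6}$$

Choose a mollification $\omega$ of $eg$ with $|\omega-eg|\le\varepsilon/4$ on $S$, and set

$$\theta_j=\chi\big((H_j-\omega(u_j))/\varepsilon\big).$$

By Lemma 2.1, $\operatorname{div}(\theta_jZ_j)$ is bounded in $L^1(B)$. Since $u_j\to u$ uniformly on $B$, an integration by parts gives

$$\int_B\zeta\,\theta_jZ_j\cdot(\nabla u_j-\nabla u)\,dx\to0,\qquad\zeta\in C_c^\infty(B).$$

Now $Z_j\cdot\nabla u\le\gamma_j(\nabla u)$. By (2.6), $Z_j\cdot\nabla u_j=t_j>t_*$ wherever $\theta_j>0$. Thus every weak* limit point $\theta\ge0$ of $(\theta_j)$ satisfies $\theta\,(t_*-\gamma(\nabla u))\le0$ a.e. in $B$. Letting $t_*\to\beta$, we find $\theta=0$ a.e. on $E$. As $\theta_j=1$ where $H_j\ge eg(u_j)+2\varepsilon$, it follows that

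$$|E\cap\{H_j\ge eg(u_j)+2\varepsilon\}|\to0.$$

Together with (2.5) and (2.6), this gives $\limsup_j|E\cap\{t_j\ge t_*\}|\le C\delta$ for every $t_*\in(\alpha,\beta)$. Since $\delta$ is arbitrary, this upper limit is zero. The $t_j$ are bounded in $L^p$, so weak lower semicontinuity yields

$$\int_E\gamma(\nabla u)\le\liminf_j\int_Et_j\le t_*|E|.$$

Letting $t_*\to\alpha$, we conclude that $|E|=0$. This proves (b).

It remains to prove that **(c) implies (a)**. Let $f$ be a nonconvex integrand of the form in (c), and fix an interval as in (2.4). Suppose that $A=\{g=G\}$ has positive measure for some Lipschitz function $G$. Let $s_0\in A$ be a density point of $A$, and let $S$ be a compact interval around $s_0$ on which $G>0$.

By (1.4), $\psi^*(r)=\max_{t\ge0}(rt-\psi(t))$ is an increasing homeomorphism of $[0,\infty)$, and $\psi^*(b)=e$. Define a continuous function $r>0$ on $S$ by $\psi^*(r(s))=eG(s)/g(s)$, so that $r=b$ on $A\cap S$. Set $t(s)=(\alpha+\beta)/2$ on $A\cap S$. Elsewhere on $S$, let $t(s)$ be the largest maximum point of $r(s)t-\psi(t)$. Then $t(\cdot)$ is Borel, lies between two positive constants, and

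$$g(s)\psi(t)\ge g(s)r(s)\,t-eG(s),\qquad t\ge0,\tag{2.7}$$

with equality at $t=t(s)$.

Let $U$ be the inverse of $s\mapsto\int_{s_0}^sd\sigma/t(\sigma)$. It is bi-Lipschitz, and $U'=t(U)$ a.e. Take $u_0(x)=U(x_1)$ and $\Omega=B_\rho(0)$, with $\rho$ so small that Proposition 1.1(c) applies. If $v$ solves $(\mathcal P^{**})$, then (2.7) gives

$$g(v)f^{**}(\nabla v)\ge(gr)(v)\big(\partial_1v+|\partial_2v|\big)-e\,\partial_2\big(x_2G(v)\big)+e\,x_2\,\partial_2\big(G(v)\big).$$

The same relation holds for $u_0$, with equality. The integrals of $(gr)(v)\partial_1v$ and $\partial_2(x_2G(v))$ depend only on the boundary values. Hence

$$I^{**}(v)\ge I^{**}(u_0)+\Big(\min_S gr-e\rho\operatorname{Lip}G\Big)\int_\Omega|\partial_2v|\,dx.$$

For small $\rho$ this forces $\partial_2(v-u_0)=0$, so $v=u_0$. But $\nabla u_0\in D$ a.e. on $u_0^{-1}(A)$, which has positive measure. By Proposition 1.1(a), $(\mathcal P)$ has no solution. ∎

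## 3. PROOFS OF THEOREMS 1.3 AND 1.4

In this section we write $F=f^{**}$ and $P(m,a)=mF(a/m)$ for $m>0$ and $a\in\mathbb R^N$.

The cost of an ordinary inner variation along a field $X$ involves all of $\nabla X$. We construct a variation whose cost involves only $X$ and $\operatorname{div}X$, by taking quantiles of a weighted family of translates of $u$. The first lemma is a form of the convex lifting of scalar problems (see [17]). The localized translations are as in [18]. Let $Q=(-1/2,1/2)^N$.

**Lemma 3.1.** *Let $u$ solve $(\mathcal P^{**})$. Let $w\in L^p(\Omega\times Q)$ and $a\in L^p(\Omega\times Q;\mathbb R^N)$, and let $m:\Omega\times Q\to[1/2,2]$ be measurable with $\int_Qm(x,z)\,dz=1$. Assume that $w(x,z)=u(x)$ for $x$ outside a compact subset of $\Omega$, and that*

$$\nabla_x\int_Q\Phi(w)\,m\,dz=\int_Q\Phi'(w)\,a\,dz\tag{3.1}$$

*in distributions, for every bounded $\Phi\in C^1(\mathbb R)$ with bounded derivative. Then*

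$$I^{**}(u)\le\int_\Omega\int_Qg(w)P(m,a)\,dz\,dx.$$

*Proof.* Let $\mu_x$ be the law of $w(x,\cdot)$ under the probability $m(x,z)\,dz$. For $0<\theta<1$, set $U_\theta(x)=\inf\{s:\mu_x((-\infty,s])\ge\theta\}$.

We first show that $\nabla_xU\in L^p(\Omega\times(0,1))$. Let $\Lambda(r)=1/(1+e^{-r})$, let $\rho_\delta$ be a mollifier in $x$, and on $\Omega'\Subset\Omega$ set

$$V(\cdot,s)=\rho_\delta*\int_Q\Lambda\big((s-w)/\varepsilon\big)\,m\,dz.$$

This function is smooth, and it increases from $0$ to $1$ in $s$ with $V_s>0$. So $V(x,\tilde U_\theta(x))=\theta$ defines smooth functions with $\nabla\tilde U_\theta=-\nabla_xV/V_s$. By (3.1) and Hölder's inequality,

$$\int_0^1|\nabla\tilde U_\theta|^p\,d\theta=\int_{\mathbb R}|\nabla_xV|^pV_s^{1-p}\,ds\le\rho_\delta*\int_Q|a|^pm^{1-p}\,dz.$$

The functions $\tilde U$ are also bounded in $L^p(\Omega'\times(0,1))$. Let $\delta\to0$ and then $\varepsilon\to0$. For a.e. $x$, the measures $V_s\,ds$ converge weakly to $\mu_x$, so their quantiles converge for a.e. $\theta$. This proves the assertion. Since $U_\theta=u$ near $\partial\Omega$, the function $U_\theta$ is feasible for a.e. $\theta$.

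We have $\nabla U_\theta=\nabla U_{\theta'}$ a.e. on $\{U_\theta=U_{\theta'}\}$. By Fubini's theorem, for a.e. $x$, the map $\theta\mapsto\nabla U_\theta(x)$ is a.e. constant on each interval where the monotone map $\theta\mapsto U_\theta(x)$ is constant. Hence $\nabla U_\theta(x)=b_x(U_\theta(x))$ for a.e. $\theta$, for some Borel function $b_x$.

Differentiating $\int_0^1\Phi(U_\theta)\,d\theta=\int_Q\Phi(w)m\,dz$, we get

$$\int\Phi'\,b_x\,d\mu_x=\int_Q\Phi'(w)\,a\,dz$$

for a.e. $x$ and all $\Phi'$ in a countable dense subset of $C_c(\mathbb R)$. Thus $b_x(w)$ is the conditional expectation of $a/m$ given $w$, under $m\,dz$. By Jensen's inequality,

$$\int_0^1g(U_\theta)F(\nabla U_\theta)\,d\theta\le\int_Qg(w)F(a/m)\,m\,dz.$$

Integrate in $x$ and use $I^{**}(u)\le I^{**}(U_\theta)$. ∎

**Lemma 3.2.** *Let $u$ solve $(\mathcal P^{**})$, let $E\subset\Omega$ be compact, and let $q\ne0$ and $0<\delta\le1/4$. Assume that, for a.e. $y\in E$, the function $t\mapsto F(t\nabla u(y))-q$ is linear on $[1-2\delta,1+2\delta]$. Then, for all small $h\in\mathbb R^N$,*

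$$\int_{E\cap(E-h)}|g(u(y+h))-g(u(y))|\,dy\le C|h|^{1/2}.\tag{3.2}$$

*Proof.* We begin with a construction valid for any solution $u$. Fix an open set $\omega\Subset\Omega$ and $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $\bar\omega$. Fix $\lambda\in C_c^\infty(Q)$ with $0\le\lambda\le1$ and $\bar\lambda=\int_Q\lambda>0$. Let $X$ be a bounded vector field with compact support in $\omega$ and bounded divergence, such that

$$\|\operatorname{div}X\|_\infty+\tau^{-1}\|X\|_\infty\|\nabla\lambda\|_\infty\le1/2.$$

Here $\tau>0$ is small, depending on $\zeta$ and $\omega$. For each $z\in Q$, the map $x\mapsto y=x+\tau\zeta(x)z$ is then a diffeomorphism of $\Omega$, with Jacobian $J=1+\tau z\cdot\nabla\zeta(x)$. If $y$ or $x+\tau z$ belongs to $\bar\omega$, then $\zeta=1$ near $x$. Set

$$\begin{aligned}w&=u(y),\\m&=1+\lambda(z)\operatorname{div}X(y)+\tau^{-1}X(y)\cdot\nabla\lambda(z),\\a&=\nabla u(y)+\tau\big(z\cdot\nabla u(y)\big)\nabla\zeta(x)+\tau^{-1}\big(X(y)\cdot\nabla u(y)\big)\nabla\lambda(z).\end{aligned}$$

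Since $m-1=\tau^{-1}\operatorname{div}_z[\lambda(z)X(x+\tau z)]$, we have $\int_Qm\,dz=1$. With $R=\Phi'(u)X\cdot\nabla u$, we also have

$$\int_Q\Phi(w)m\,dz=\int_Q\Phi(w)\,dz-\int_Q\lambda(z)R(x+\tau z)\,dz.$$

The last integral is a convolution, and its gradient is $-\tau^{-1}\int_Q\nabla\lambda(z)R(x+\tau z)\,dz$. This proves (3.1). Lemma 3.1, the change of variable $x\mapsto y$ and the homogeneity of $P$ give

$$0\le\int_\Omega g(u(y))\int_Q\big[P(m/J,a/J)-F(\nabla u(y))\big]\,dz\,dy.\tag{3.3}$$

For $y\in\omega$ we have $J=1$ and $\nabla\zeta(x)=0$. For $y\notin\omega$ all terms containing $X$ vanish.

By convexity and (1.1), $|F(\xi)-F(\xi')|\le C(1+|\xi|+|\xi'|)^{p-1}|\xi-\xi'|$. Therefore

$$\big|P(m/J,a/J)-P(1+\lambda\operatorname{div}X,\nabla u)\big|\le C\big(\tau+\|X\|_\infty/\tau\big)(1+|\nabla u|^p).\tag{3.4}$$

Now take $\omega\supset E$. Let $k$ be a Borel function that vanishes outside $E\cap(E-h)$, with $|k|\le\delta/2$. Set

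$$X(y)=h\int_0^1k(y-rh)\,dr,\qquad\tau=|h|^{1/2}.$$

Then $|X|\le|h|$, and $\operatorname{div}X(y)=k(y)-k(y-h)$ is bounded by $\delta$ and vanishes outside $E$. By the hypothesis on $E$,

$$P(1+\lambda\operatorname{div}X,\nabla u)=F(\nabla u)+q\lambda\operatorname{div}X\quad\text{a.e.}$$

For small $h$, (3.3) and (3.4) thus give

$$\bar\lambda q\int k(y)\big[g(u(y+h))-g(u(y))\big]\,dy\le C|h|^{1/2}.$$

Choosing $k=\pm\delta/2$ with the appropriate sign at each point proves (3.2). ∎

*Proof of Theorem 1.4(a).* If $|\mu|\le\sigma\le1/8$ and $|\eta|\le\sigma|\xi|$, then (1.7) gives

$$0\le P(1+\mu,\xi+\eta)-F(\xi)-\mu EF(\xi)-\nabla F(\xi)\cdot\eta\le C\sigma^2(1+|\xi|^p).\tag{3.5}$$

Indeed, the middle expression is $(1+\mu)$ times the first order Taylor remainder of $F$ between $\xi$ and $(\xi+\eta)/(1+\mu)$. It vanishes for small $\sigma$ if $F$ is affine near $\xi$. It also vanishes at $\xi=0$, where $\eta=0$ and the gradient term is omitted.

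Let $X\in C_c^\infty(\omega;\mathbb R^N)$. We use (3.3) with $\tau^2X$ in place of $X$, and expand by (3.5) at $\xi=\nabla u(y)$. Write $W=1+|\nabla u|^p$.

For $y\notin\omega$ we have $\nabla\zeta(x)=\nabla\zeta(y)+O(\tau)$. The terms of order $\tau$ are therefore linear in $z$ and integrate to zero. What remains is at most $C\tau^2W$, with $C$ independent of $X$.

For $y\in\omega$ we have

$$\mu=\tau^2\lambda\operatorname{div}X+\tau X\cdot\nabla\lambda,\qquad\eta=\tau(X\cdot\xi)\nabla\lambda,$$

and the terms linear in $\nabla\lambda$ integrate to zero.

Let $A$ be the set of points $y$ such that $F$ is affine near $\nabla u(y)$. Dividing (3.3) by $\tau^2$ and letting $\tau\to0$, Fatou's lemma gives

$$0\le\bar\lambda\int_\omega g(u)EF(\nabla u)\operatorname{div}X+C+C\int_{\omega\setminus A}|X|^2W.$$

Optimizing over the real multiples of $X$, we obtain

$$\Big|\int_\omega g(u)EF(\nabla u)\operatorname{div}X\Big|\le C\Big(\int_{\omega\setminus A}|X|^2W\Big)^{1/2}.$$

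By Riesz's theorem, the distributional gradient of $g(u)EF(\nabla u)$ in $\omega$ has the form $1_{\omega\setminus A}WY$ with $\int|Y|^2W<\infty$. This function is integrable and vanishes on $A$. ∎

*Proof of Theorem 1.3.* There are again three steps. In the first two we assume (1.6).

**Step 1.** For every solution $u$ to $(\mathcal P^{**})$ and a.e. $x$ with $\nabla u(x)\in D$, the function $F$ is linear near $\nabla u(x)$.

**Step 2.** A solution to $(\mathcal P^{**})$ with the largest integral solves $(\mathcal P)$.

**Step 3.** If (1.6) fails, we construct data for which $(\mathcal P)$ has no solution.

*Proof of Step 1.* Let $\xi_0\in D$ be a point near which $F$ is not linear. By (1.6), $\xi_0\ne0$. Choose a ball $B$ around $\xi_0$ and $\delta\in(0,1/4]$ so small that $t\xi\in D\setminus\{0\}$ for $\xi\in B$ and $|t-1|\le2\delta$. For $\xi\in B$, the function $t\mapsto F(t\xi)$ is affine on this interval. Let $q(\xi)$ be the value of its affine extension at $t=0$. Then $q(\xi)=F(\xi)-d\cdot\xi$ for every $d\in\partial F(\xi)$.

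We claim that $q$ is constant on $B$. Take $\xi,\xi'\in B$ with subgradients $d,d'$. The function

$$F(t\xi)-q(\xi')-t\,d'\cdot\xi=q(\xi)-q(\xi')+t(d-d')\cdot\xi$$

is affine and nonnegative for $|t-1|\le2\delta$. Its value at $t=1$ is at most $(d-d')\cdot(\xi-\xi')$. Hence

$$|q(\xi)-q(\xi')|\le\Big(1+\frac1{2\delta}\Big)(d-d')\cdot(\xi-\xi').$$

Divide $[\xi,\xi']$ into $n$ equal parts and add the corresponding inequalities. The sum telescopes and gives the same bound divided by $n$. Thus $q\equiv q(\xi_0)\ne0$ on $B$.

Shrinking $B$ and renumbering the coordinates, we may assume that $|\xi_1|\ge2c>0$ on $B$. It suffices to prove that $\{\nabla u\in B\}$ is negligible. Suppose instead that it contains a compact set $E$ of positive measure.

Consider a line $\ell$ parallel to the first axis that meets $E$ in a set $E_\ell$ of positive length. For almost every such line, $u$ is locally absolutely continuous on $\ell\cap\Omega$. By the Lusin–Whitney theorem [10, 3.1.16], there is then a set $E'\subset E_\ell$ of positive length on which $u$ agrees with a $C^1$ diffeomorphism $V$ between intervals, with $c\le|V'|\le C$. The set $A=V(E')$ has positive measure.

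Suppose first that $g$ is rough, and set

$$M_\ell(r)=\iint_{E_\ell\times E_\ell\,\cap\,\{|t-t'|<r/c\}}|g(u(t))-g(u(t'))|\,dt\,dt'.$$

By Lemma 3.2, the integral of $M_\ell(r)$ over all lines is at most $Cr^{3/2}$. By Fatou's lemma, $\liminf_nr_n^{-3/2}M_\ell(r_n)<\infty$ for a.e. $\ell$. On the other hand, the change of variables $V$ gives

$$Cr_n^{-3/2}M_\ell(r_n)\ge\int_A\int_0^11_A(s+r_n\sigma)\,\frac{|g(s+r_n\sigma)-g(s)|}{r_n^{1/2}}\,d\sigma\,ds.$$

The right-hand side tends to infinity by (1.5), a contradiction.

Suppose next that $g$ is irregular and (1.7) holds. By Theorem 1.4(a), $g(u)EF(\nabla u)$ has a representative $\mathcal H$ that is locally absolutely continuous on a.e. line. Moreover $\mathcal H=qg(u)$ a.e. on $E$. Hence, for almost every line as above,

$$qg=\mathcal H\circ V^{-1}\quad\text{a.e. on }A.\tag{3.6}$$

So $g$ is approximately differentiable a.e. on $A$, again a contradiction.

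*Proof of Step 2.* By Proposition 1.1(a), some solution $u$ to $(\mathcal P^{**})$ maximizes $\int_\Omega u$ among all solutions. Suppose that $u$ is differentiable at $x_0$ and that $F(\xi)=q+d\cdot\xi$ for $|\xi-\nabla u(x_0)|\le\varepsilon$. Set

$$\ell_\pm(x)=u(x_0)+\nabla u(x_0)\cdot(x-x_0)\pm\varepsilon\big(r/2-|x-x_0|\big).$$

For small $r$ we have $\ell_+<u<\ell_-$ near $\partial B_r(x_0)$. Define $v_+=\max\{u,\ell_+\}$ and $v_-=\min\{u,\ell_-\}$ in this ball, and $v_\pm=u$ elsewhere. These are comparison functions of the type used in [4, 5].

The function $F(\xi)-q-d\cdot\xi$ is nonnegative and vanishes at $\nabla\ell_\pm$. So (1.3) gives

$$I^{**}(v_\pm)-I^{**}(u)\le q\int_\Omega\big[g(v_\pm)-g(u)\big]\,dx.\tag{3.7}$$

If $q=0$, then $v_+$ is a solution with a larger integral, which is impossible. By Proposition 1.1(b) and Step 1, $\nabla u\notin D$ a.e.

*Proof of Step 3.* Let (1.6) fail at $\xi_0\in D$, so that $F$ is not linear near $\xi_0$. Set $\phi(t)=F(t\xi_0)$. In each of the three possible cases, we find a ball and a function $u_0$ with $\nabla u_0\in D$ a.e. that is the only solution to $(\mathcal P^{**})$. Proposition 1.1(a) then shows that $(\mathcal P)$ has no solution. In the first two cases $g$ is an arbitrary coefficient, which proves the last assertion of the theorem.

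**Case 1.** *$\xi_0\ne0$ and $\phi$ is not affine near $1$.* Choose points $0<t_-<1<t_+$ where $\phi$ is differentiable, with $t\xi_0\in D$ for $t\in[t_-,t_+]$. The numbers $q_\pm=\phi(t_\pm)-t_\pm\phi'(t_\pm)$ satisfy $q_+<q_-$. Choose $c\in\mathbb R$ and a compact interval $S$ around $0$ such that $q_+<c/g<q_-$ on $S$.

For $s\in S$, the function $(g(s)\phi(t)-c)/t$ is strictly decreasing on $(0,t_-]$ and strictly increasing on $[t_+,\infty)$. Let $b(s)$ be its minimum and $t(s)\in[t_-,t_+]$ its largest minimum point. Both are bounded Borel functions, and

$$g(s)\phi(t)\ge c+b(s)t,\qquad t\ge0,\tag{3.8}$$

with equality at $t=t(s)$ and strict inequality for $t>t(s)$. Let $U$ be the inverse of $s\mapsto\int_0^sd\sigma/t(\sigma)$. Set $u_0(x)=U(\xi_0\cdot x)$ on a ball $\Omega$ as in Proposition 1.1(c). Then $\nabla u_0=t(u_0)\xi_0\in D$ a.e.

Let $v$ solve $(\mathcal P^{**})$, and let $\mu$ and $\mu_0$ be the images of Lebesgue measure on $\Omega$ under $v$ and $u_0$. By (1.3), the conditional expectation of $\nabla v$ given $v=s$ is $\vartheta(s)\xi_0$, where $\vartheta\mu=t\mu_0$. Jensen's inequality and (3.8) give

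$$I^{**}(v)\ge\int g\,\phi(\vartheta)\,d\mu\ge\int(c+b\vartheta)\,d\mu=\int(c+bt)\,d\mu_0=I^{**}(u_0).$$

Equality must hold, so $u_0$ is a solution and $\vartheta\le t$ $\mu$-a.e. Thus $\mu_0\le\mu$, and $\mu_0=\mu$ because the total masses agree. In particular, all solutions have the same integral.

The functions $\max\{v,u_0\}$ and $\min\{v,u_0\}$ are feasible, and their energies add up to $I^{**}(v)+I^{**}(u_0)$. So both are solutions. Their integrals are therefore equal, and $v=u_0$.

**Case 2.** *$\phi$ is linear near $1$. This includes the case $\xi_0=0$, $F(0)=0$.* For $d\in\partial F(\xi_0)$ we have $F(\xi)\ge d\cdot\xi$, with equality on a convex set $K\ni\xi_0$. Since $\xi_0\notin\operatorname{int}K$, there is $\nu\ne0$ with $\nu\cdot(\xi-\xi_0)\le0$ on $K$.

Take $u_0(x)=\xi_0\cdot x$ on any ball. By (1.3), $I^{**}(v)\ge I^{**}(u_0)$ for every feasible $v$, with equality only if $\nabla v\in K$ a.e. In that case $\nu\cdot\nabla(v-u_0)$ is nonpositive and has zero integral. It therefore vanishes, and $v=u_0$.

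**Case 3.** *$\xi_0=0$ and $F(0)>0$.* Being irregular, $g$ is monotone on no interval. Hence it has a local minimum point $s_0$. Take $u_0\equiv s_0$ on a ball so small that every solution $v$ to $(\mathcal P^{**})$ satisfies $g(v)\ge g(s_0)$. Using a subgradient of $F$ at $0$ and (1.3), we get

$$I^{**}(v)\ge F(0)\int_\Omega g(v)\,dx\ge I^{**}(u_0).$$

So $g$ is constant on the range of the continuous function $v$. This range must be a single point, and $v=u_0$. ∎

*Proof of Theorem 1.4(b).* Choose $u$ as in Step 2, and let $F(\xi)=q+d\cdot\xi$ on a component $D'$ of $D$. We show that $\{\nabla u\in D'\}$ is negligible. For $q=0$ this follows from (3.7) as before, so let $q\ne0$. Let $M$ be the open set of points near which $g$ is monotone.

Suppose that $\{\nabla u\in D',\ u\notin M\}$ has positive measure. Since $0\notin D$, the argument on lines in Step 1 gives a set $A\subset\mathbb R\setminus M$ of positive measure on which (3.6) holds. By part (a), the derivative of $\mathcal H\circ V^{-1}$ vanishes a.e. on $A$. So does the approximate derivative of $g$, contrary to the hypothesis.

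Finally, let $u$ be differentiable at $x_0$, with $\nabla u(x_0)\in D'$ and $u(x_0)\in M$. The maximal nondegenerate intervals on which $g$ is constant have countably many endpoints, and $\nabla u=0$ a.e. on their preimage. So we may assume that $u(x_0)$ is not such an endpoint.

If $g$ is constant near $u(x_0)$, then (3.7) shows that $v_+$ is a solution with a larger integral, for small $r$. Otherwise $g(s)\ne g(u(x_0))$ for all nearby $s\ne u(x_0)$. By monotonicity, the two integrals in (3.7) are then nonzero and have opposite signs, so one of $v_\pm$ has less energy than $u$. Both alternatives are impossible. ∎
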